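# The Weighted Tree Loss: Optimal Generalization with Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A metric on the class labels can tell a learner which classes have similar parameter vectors. For $k$ classes, $n$ data points and a metric of doubling dimension $c$, Wang and Izbicki (2022) bound the generalization error of their tree loss by $O(\sqrt{\log k/n})$ when $c\le1$ and by $O(\sqrt{k^{1-1/c}/n})$ when $c>1$.

We determine the optimal rate under the same assumptions. It is $n^{-1/2}$ for $c<2$, it is $\sqrt{\log\min(k,n)/n}$ for $c=2$, and it is $\min\{\sqrt{k^{1-2/c}/n},\,n^{-2/(c+2)}\}$ for $c>2$. In particular, the error tends to zero uniformly in the number of classes. Our upper and lower bounds match up to absolute constants, including their dependence on the norm bounds and on the distortion of the metric. For $c\ne2$, stochastic gradient descent on a reweighted and truncated tree attains the rate. For $c=2$, a preconditioned variant attains it.

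## 1 Introduction

Training a linear $k$-class model by stochastic gradient descent (SGD) on the cross entropy loss gives generalization error $O(\sqrt{k/n})$. Wang and Izbicki (2022) reduce the dependence on $k$ by assuming that a known label metric approximates the distances between the optimal parameter vectors. Their bound still diverges as $k\to\infty$, and it comes with no lower bound.

This paper finds the minimax rate for their problem. With the norm bounds and the distortion held fixed, the comparison is as follows.

| Doubling dimension | Wang and Izbicki (2022) | Minimax rate (Theorem 1) |
|---|---|---|
| $c=1$ | $\sqrt{\log k/n}$ | $1/\sqrt n$ |
| $1<c<2$ | $\sqrt{k^{1-1/c}/n}$ | $1/\sqrt n$ |
| $c=2$ | $k^{1/4}/\sqrt n$ | $\sqrt{\log\min(k,n)/n}$ |
| $c>2$ | $\sqrt{k^{1-1/c}/n}$ | $\min\{\sqrt{k^{1-2/c}/n},\ n^{-2/(c+2)}\}$ |

The upper bounds are attained by linear models and do not require the softmax model to be well specified. The lower bounds use well-specified distributions and apply to every learning algorithm, linear or not.

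Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 defines the weighted tree loss. Section 5 states the upper bounds, the lower bounds and the main theorem. All proofs are in the Appendix.

## 2 Related Work

Writing a class vector as a sum along a path in a label tree goes back at least to Dekel et al. (2004), and Choi et al. (2015) attach weights to the nodes. Wang and Izbicki (2022) obtain the tree from a cover tree (Beygelzimer et al., 2006). Theirs is the best bound we know of for the present problem. We do not rely on their proof, which considers balanced trees and omits the dependence of the Lipschitz constant on the depth.

The closest technique is algorithmic chaining (Gaillard and Gerchinovitz, 2015). For adversarial regression against scalar Lipschitz functions on a bounded subset of $\mathbb R^c$, the chaining trees of Liautaud et al. (2025) have average regret of order $n^{-1/2}$, $(\log n)/\sqrt n$ and $n^{-1/c}$ for $c<2$, $c=2$ and $c>2$ respectively. The estimation term in our Lemma 3 is this chaining argument moved to the label space. The last two rates are not optimal for our problem, and we improve them by using the curvature of the risk at its minimizer.

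The exponent $2/(c+2)$ is classical in Lipschitz regression (Stone, 1982), and Rakhlin et al. (2017) explain its gap from $1/c$ for the square loss. Bilodeau et al. (2023) characterize well-specified conditional density estimation by empirical entropy, up to logarithmic factors. We allow misspecification and determine the logarithms.

Our algorithm for $c=2$ truncates the feature spectrum at a threshold that depends on the label scale. Jin et al. (2023) use this idea for least squares operator learning, and Chen and Sanz-Alonso (2026) give related multiscale rates. We combine it with unbalanced Haar functions (Girardi and Sweldens, 1997) and the iterate averaging of Lacoste-Julien et al. (2012). The lower bounds use Assouad's method (see Tsybakov, 2009).

## 3 Problem Setting

Let $\mathcal Y$ be a set of $k\ge2$ labels. We observe $n$ independent pairs $(x,y)$ from a distribution $D$, where $x$ lies in a Euclidean space of arbitrary finite dimension. A matrix $W$ with rows $w_y$ defines

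$$
p_W(y\mid x)=\frac{\exp(w_y^\top x)}{\sum_{y'}\exp(w_{y'}^\top x)},\qquad \ell(W;(x,y))=-\log p_W(y\mid x).
$$

For a set $a$ of labels, $p_W(a\mid x)$ is its total probability. We write $\|W\|_{\max}=\max_y\|w_y\|$, where $\|\cdot\|$ is the Euclidean norm.

The labels carry a known metric $d$. For an integer $q\ge2$, we say that $d$ has *doubling dimension at most* $c=\log_2q$ if every closed ball can be covered by $q$ closed balls of half its radius. Thus $c<2$ means $q\le3$, and $c>2$ means $q\ge5$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only, and $C$ denotes an absolute constant. We put $\operatorname{Log}t=\max\{1,\log t\}$.

## 4 The Weighted Tree Loss

We make two changes to the tree loss: each level receives its own weight, and the tree is cut off at a chosen depth.

### 4.1 The Label Tree

Fix a scale $\delta_0>0$ and let $\delta_j=2^{-j}\delta_0$. Greedily choose sets $T_0\subseteq T_1\subseteq\cdots$, where $T_j$ is a maximal set of labels with pairwise distances greater than $\delta_j$. The parent of a point of $T_{j+1}$ is a nearest point of $T_j$. These are the levels of a cover tree, starting at scale $\delta_0$.

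Since $T_j=\mathcal Y$ for large $j$, every label has an ancestor in every $T_j$. Grouping the labels by this ancestor gives nested partitions $\mathcal P_0,\mathcal P_1,\dots$ of $\mathcal Y$. Let $a_j(y)$ be the cell of $\mathcal P_j$ that contains $y$.

### 4.2 The Level Weights

Fix a depth $h\ge0$. The parameter matrix $V$ has one row $v_{j,a}$ for each $j\le h$ and $a\in\mathcal P_j$. It determines a matrix $W(V)$ by

$$
w_y=\sum_{j=0}^h\alpha_j\,v_{j,a_j(y)},\qquad \alpha_j^2=2^{-j}\sqrt{|\mathcal P_j|}.
$$

The *weighted tree loss* is $\ell(W(V);(x,y))$, which is convex in $V$. We set $\Gamma_h=\sum_{j=0}^h\alpha_j^2$.

### 4.3 Intuition

The error of SGD is governed by the product of a parameter norm and a gradient norm. Increasing $\alpha_j$ shrinks the first and enlarges the second, and our weights balance the two. Truncation merges labels whose parameter vectors are close. Because the optimum is a stationary point, the cost of merging is only quadratic in their distance.

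The level-$j$ term of $\Gamma_h$ is at most a multiple of $2^{j(c/2-1)}$. Coarse levels therefore dominate when $c<2$, and fine levels dominate when $c>2$. At $c=2$ all levels can matter equally. Their errors then add linearly over levels where the logits can vary by more than a constant, and in quadrature over the finer levels. This is why Theorem 1 contains two different logarithms.

### 4.4 Implementation Notes

The weights amount to using an unweighted path sum with the learning rate at level $j$ multiplied by $\alpha_j^2$. An SGD step needs one inner product and one vector update per node, and there are at most $(h+1)k$ nodes.

## 5 Theoretical Results

Let $L_D(W)=\mathbb E_{(x,y)\sim D}\,\ell(W;(x,y))$, and let $W^*$ minimize $L_D$ over all matrices. Write $p^*=p_{W^*}$. The generalization error of $W$ is

$$
\mathcal E(W)=L_D(W)-L_D(W^*).
$$

We use the three assumptions of Wang and Izbicki (2022).

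**Assumption 1.** Almost surely, $\|x\|\le\rho$.

The first lemma controls the cost of truncation. Its equality is the standard Pythagorean identity for exponential families.

**Lemma 1.** *Under Assumption 1, every $W$ satisfies*

$$
\mathcal E(W)=\mathbb E_x\,\mathrm{KL}\big(p^*(\cdot\mid x)\,\|\,p_W(\cdot\mid x)\big)\le\tfrac12\rho^2\|W-W^*\|_{\max}^2 .
$$

**Assumption 2.** $\|W^*\|_{\max}\le B$.

**Assumption 3.** The metric $d$ has doubling dimension at most $c=\log_2q$. For a given $\lambda\ge1$ and all labels $y,y'$,

$$
\lambda^{-1}d(y,y')\le\|w_y^*-w_{y'}^*\|\le\lambda\,d(y,y').
$$

The learner knows $d,\rho,B,\lambda$ and $c$. From now on,

$$
b=B\rho,\qquad R=\lambda^2b,\qquad K=\frac{\min\{k,b^2n\}}{\lambda^4},\qquad s=\lfloor2\log_2\lambda\rfloor .
$$

Note that $\lambda^2/2<2^s\le\lambda^2$. We build the tree with $\delta_0=4\lambda B2^{-s}$.

**Lemma 2.** *Under Assumptions 2 and 3, $|\mathcal P_j|\le\min\{k,\lambda^{2c}q^j\}$, and every cell has at most $q^2$ children. Two labels in the same cell of $\mathcal P_j$ satisfy $\|w^*_y-w^*_{y'}\|\le32B2^{-j}$.*

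**Lemma 3.** *Under Assumptions 1–3, run SGD on the weighted tree loss of depth $h$, starting at $V_1=0$ with step size $64B/(\rho\sqrt{2n})$. The average $\bar V$ of $V_1,\dots,V_n$ satisfies*

$$
\mathbb E\,\mathcal E(W(\bar V))\le\frac{91\,b\,\Gamma_h}{\sqrt n}+512\,b^24^{-h}.
$$

Applying $\min\{k,u^c\}\le k^{1-1/c}u$ with $u=\lambda^22^j$ gives $\Gamma_h\le4\lambda\sqrt{k^{1-1/c}}$. For large $h$, Lemma 3 thus recovers the bound of Wang and Izbicki up to an absolute constant, including its factor $\lambda B\rho$. A sharper summation leads to the rate

$$
\psi=\begin{cases}
\dfrac{\lambda^cb}{\sqrt n},&c<2,\\[3mm]
\dfrac{R}{\sqrt n}\Big(\sqrt{\operatorname{Log}K}+\operatorname{Log}\min\{b,K\}\Big),&c=2,\\[3mm]
\min\left\{R\sqrt{\dfrac{k^{1-2/c}}{n}},\ \left(\dfrac{R^c}{n}\right)^{2/(c+2)}\right\},&c>2.
\end{cases}
$$

To include the two bounds that need no metric, put

$$
\Psi=\min\{b^2,\ b\sqrt{k/n},\ \psi\}.
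$$

**Corollary 1.** *Under Assumptions 1–3 with $c\ne2$, either $W=0$ or the output of Lemma 3 at a suitable depth has expected error $\lesssim\Psi$. The choice depends only on $k,n,c,\lambda,b$. For $c=2$ the same holds with $\psi$ replaced by $R\operatorname{Log}K/\sqrt n$.*

The remaining gap at $c=2$ requires a different algorithm. It fits a pilot model, uses that model to estimate a feature covariance in each coarse cell, and then runs preconditioned SGD.

**Lemma 4.** *Under Assumptions 1–3 with $c=2$, the algorithm of Appendix A.3 uses $3n$ data points and returns $\widehat W$ with*

$$
\mathbb E\,\mathcal E(\widehat W)\lesssim\frac R{\sqrt n}\Big(\sqrt{\operatorname{Log}K}+\operatorname{Log}b\Big).
$$

We turn to lower bounds. Define the minimax error

$$
\mathcal M=\sup_{d,\ \text{feature space}}\ \inf_{\widehat W}\ \sup_D\ \mathbb E\,\mathcal E(\widehat W).
$$

Here $\widehat W$ ranges over learners that use $n$ data points. The suprema range over instances with $k$ labels that satisfy Assumptions 1–3 for some minimizer $W^*$.

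**Lemma 5.** *Let $\lambda\ge2$, and put $r_j=b2^{-j}/8$ and $M_j=\min\{k,q^{s+j}\}$. For every finite nonempty set $J$ of nonnegative integers,*

$$
\mathcal M\gtrsim\min_{j\in J}\ \min\Big\{1,\ r_j^2,\ r_j\sqrt{|J|M_j/n}\Big\}.
$$

**Lemma 6.** *Let $\lambda\ge2$ and $c=2$. If an integer $h\ge0$ satisfies $4^{s+h}\le k$ and $32\cdot4^h\le b$, then*

$$
\mathcal M\gtrsim\min\{1,\ (h+1)R/\sqrt n\}.
$$

Together these bounds give the main result.

**Theorem 1.** *For all $k\ge2$, $n\ge1$, $q\ge2$, $B,\rho>0$ and $\lambda\ge1$, we have $\mathcal M\lesssim\Psi$. If $\lambda\ge2$, then*

$$
\min\{1,\mathcal M\}\asymp\min\{1,\Psi\}.
$$

*The lower bound holds even if $D$ is well specified and the learner may output any conditional distribution on the labels.*

## 6 Conclusion

A doubling metric on the labels makes the sample complexity of cross entropy learning bounded independently of the number of classes. Below dimension two, the rate is the same as for binary classification. Theorem 1 gives the optimal rate for every doubling dimension whenever $\lambda\ge2$ and the error is at most a constant. It is a worst-case statement over metrics and feature dimensions, so faster rates remain possible for a particular metric or for low-dimensional features. We have not evaluated the algorithms experimentally.

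## A Theoretical Results (Supplement)

Replacing $(x,W,d)$ by $(x/\rho,\rho W,\rho d)$ changes neither the loss nor the tree. We therefore assume $\rho=1$ and $B=b$ throughout.

### A.1 Background

Let $\mathcal K$ be a closed convex subset of a Euclidean space, and let $\theta'$ be the projection of $\theta-\eta G$ onto $\mathcal K$. Projection is nonexpansive, so every $\theta^\circ\in\mathcal K$ satisfies

$$
\langle G,\theta-\theta^\circ\rangle\le\frac{\|\theta-\theta^\circ\|^2-\|\theta'-\theta^\circ\|^2}{2\eta}+\frac\eta2\|G\|^2. \tag{1}
$$

For distributions $P,P'$ on a finite set, we use two standard inequalities (Tsybakov, 2009, Section 2.4):

$$
\sum_z\Big(\sqrt{P(z)}-\sqrt{P'(z)}\Big)^2\le\mathrm{KL}(P\|P'),\qquad
\sum_z\min\{P(z),P'(z)\}\ge\tfrac12e^{-\mathrm{KL}(P\|P')}. \tag{2}
$$

### A.2 Bounding the Weighted Tree Loss

**Proof of Lemma 1.** Let $f(x,y)=(w_y-w_y^*)^\top x$, and let $E_{p^*}$ denote the average over $y\sim p^*(\cdot\mid x)$. By definition,

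$$
\mathcal E(W)=\mathbb E_x\log E_{p^*}e^f-\mathbb E_Df .
$$

The features are bounded, so $L_D$ is differentiable. Its derivative at $W^*$ in the direction $W-W^*$ vanishes, which says that $\mathbb E_Df=\mathbb E_xE_{p^*}f$. Hence

$$
\mathcal E(W)=\mathbb E_x\big[\log E_{p^*}e^f-E_{p^*}f\big]. \tag{3}
$$

The bracket is the stated KL divergence. Since $|f|\le\|W-W^*\|_{\max}$, Hoeffding's lemma gives the inequality. ∎

**Proof of Lemma 2.** The diameter of $\mathcal Y$ is at most $2\lambda b$. Applying the doubling property $s+j$ times covers $\mathcal Y$ by $q^{s+j}$ balls of radius $\delta_j/2$. Each contains at most one point of $T_j$, and $q^s\le\lambda^{2c}$. This bounds $|\mathcal P_j|$.

By maximality of $T_j$, the children of a point of $T_j$ lie within distance $\delta_j$ of it. That ball is covered by $q^2$ balls of radius $\delta_{j+1}/2$, each containing at most one child.

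Finally, a label is within $\sum_{i\ge j}\delta_i=2\delta_j$ of its ancestor in $T_j$. Two labels in one cell thus have parameter vectors at distance at most $4\lambda\delta_j=16\lambda^2b2^{-s-j}\le32b2^{-j}$. ∎

**Proof of Lemma 3.** Let $W^{(j)}$ be obtained by averaging the rows of $W^*$ over each cell of $\mathcal P_j$, and put $W^{(-1)}=0$. Lemma 2 and Assumption 2 give

$$
\|W^*-W^{(j)}\|_{\max}\le32b2^{-j},\qquad\|W^{(j)}-W^{(j-1)}\|_{\max}\le64b2^{-j}. \tag{4}
$$

Define $v^\circ_{j,a}=(w_y^{(j)}-w_y^{(j-1)})/\alpha_j$ for any $y\in a$. Then $W(V^\circ)=W^{(h)}$ and

$$
\|V^\circ\|_F^2\le(64b)^2\sum_{j\le h}\frac{4^{-j}|\mathcal P_j|}{\alpha_j^2}=(64b)^2\Gamma_h. \tag{5}
$$

The gradient of the loss in $v_{j,a}$ is $\alpha_j(p_W(a\mid x)-\mathbf 1[y\in a])x$. Two probability vectors have squared distance at most 2, so

$$
\|\nabla_V\ell\|_F^2\le2\Gamma_h. \tag{6}
$$

Sum (1) over the $n$ steps and use convexity. Since $V_t$ is independent of the $t$th data point,

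$$
\mathbb E L_D(W(\bar V))-L_D(W^{(h)})\le\frac{(64b)^2\Gamma_h}{2\eta n}+\eta\Gamma_h=\frac{64\sqrt2\,b\Gamma_h}{\sqrt n}.
$$

Lemma 1 and (4) give $\mathcal E(W^{(h)})\le512b^24^{-h}$. Adding the two bounds proves the lemma. ∎

**Proof of Corollary 1.** Lemma 1 gives $\mathcal E(0)\le b^2/2$. By Lemma 2,

$$
\alpha_j^2\le\min\{2^{-j}\sqrt k,\ \lambda^c(\sqrt q/2)^j\}. \tag{7}
$$

Whenever a bound on $\Gamma_h$ is uniform in $h$, we take $h$ large enough to absorb the second term of Lemma 3. In particular, $\Gamma_h\le2\sqrt k$ gives the rate $b\sqrt{k/n}$.

*Case $c<2$.* Here $q\le3$, so $\Gamma_h\le\lambda^c/(1-\sqrt3/2)\le8\lambda^c$.

*Case $c>2$.* The second expression in (7) increases with ratio at least $\sqrt5/2$. The two expressions agree at the real $j$ with $2^j=k^{1/c}/\lambda^2$, where both equal $\lambda^2k^{1/2-1/c}$. Summing a geometric series on each side gives $\Gamma_h\le12\lambda^2k^{1/2-1/c}$. This yields the first term of $\psi$.

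For the second term, let $z_n=(R^c/n)^{1/(c+2)}$. If $z_n\ge b$, then $\mathcal E(0)\le z_n^2$. Otherwise choose $h\ge0$ with $z_n\le b2^{-h}<2z_n$. Then $b^24^{-h}\le4z_n^2$ and

$$
\frac{b\Gamma_h}{\sqrt n}\le\frac{10\,b\lambda^c(b/z_n)^{c/2-1}}{\sqrt n}=10z_n^2.
$$

*Case $c=2$.* Let $h$ be the least nonnegative integer with $16^h\ge b^2n/\lambda^4$. Then $h+1\lesssim\operatorname{Log}(b^2n/\lambda^4)$. By (7), both $\Gamma_h\le\lambda^2(h+1)$ and $\Gamma_h\lesssim\lambda^2\operatorname{Log}(k/\lambda^4)$ hold. Therefore

$$
b^24^{-h}\le\frac R{\sqrt n},\qquad
\Gamma_h\lesssim\lambda^2\operatorname{Log}K,\qquad
\sum_{j\le h}4^{-j}|\mathcal P_j|\le\lambda^2\Gamma_h\lesssim\lambda^4\operatorname{Log}K. \tag{8}
$$

The first two estimates finish the proof. The third is used below. ∎

### A.3 Doubling Dimension Two

This section proves Lemma 4. Keep the depth $h$ from (8), and put

$$
\Lambda=\operatorname{Log}K,\qquad\varepsilon=R\sqrt{\Lambda/n},\qquad\tau=\frac1{n\varepsilon}.
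$$

Let $g$ be the least nonnegative integer such that

$$
\beta:=256b2^{-g}\le\frac1{2\sqrt\Lambda}.
$$

Then $g+1\lesssim\operatorname{Log}b+\sqrt\Lambda$, and $\Gamma_g\le\lambda^2(g+1)$ by (7). It therefore suffices to attain expected error $\lesssim b\Gamma_g/\sqrt n+\varepsilon$. If $g\ge h$, Lemma 3 does so. Assume that $g<h$, and call the cells of $\mathcal P_g$ *coarse*.

**Step 1: estimating the curvature.** Run Lemma 3 at depth $h$ on the first $n$ data points. The resulting pilot $\widetilde W$ has $\mathbb E\,\mathcal E(\widetilde W)\lesssim R\Lambda/\sqrt n$. On the next $n$ points, compute for each coarse cell

$$
\widehat\Sigma_a=\frac1n\sum_tp_{\widetilde W}(a\mid x_t)\,x_tx_t^\top .
$$

Let $\widetilde\Sigma_a$ be its expectation given $\widetilde W$, and let $\Sigma_a=\mathbb E_x[p^*(a\mid x)xx^\top]$. For a matrix $Z$ with rows $z_y$, define

$$
Q(Z)=\sum_{a\in\mathcal P_g}\frac1{|a|}\sum_{y\in a}z_y^\top\Sigma_az_y .
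$$

Define $\widehat Q$ and $\widetilde Q$ in the same way from $\widehat\Sigma_a$ and $\widetilde\Sigma_a$.

Apply $u\le2v+2(\sqrt u-\sqrt v)^2$ to $p^*(a\mid x)$ and $p_{\widetilde W}(a\mid x)$, in both orders. By (2), data processing and Lemma 1, each of $Q(Z)$ and $\widetilde Q(Z)$ is at most twice the other plus $2\|Z\|_{\max}^2\mathcal E(\widetilde W)$. Hence, for all $Z$,

$$
Q(Z)\le2\widehat Q(Z)+\zeta\|Z\|_{\max}^2,\qquad\widehat Q(Z)\le2Q(Z)+\zeta\|Z\|_{\max}^2, \tag{9}
$$

where $\zeta=2\mathcal E(\widetilde W)+2\sum_a\|\widehat\Sigma_a-\widetilde\Sigma_a\|_F$.

Given $\widetilde W$, the expectation of $\|\widehat\Sigma_a-\widetilde\Sigma_a\|_F^2$ is at most $\mathbb E_x\,p_{\widetilde W}(a\mid x)/n$. By Cauchy–Schwarz, the sum in $\zeta$ has expectation at most $\sqrt{|\mathcal P_g|/n}\le\lambda^22^g/\sqrt n$. Since $\beta^2\Lambda\le1/4$ and $\beta^2\lambda^22^g=256\beta R\le128R$,

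$$
\kappa:=\varepsilon+\beta^2\zeta\quad\text{satisfies}\quad\mathbb E\kappa\lesssim\varepsilon. \tag{10}
$$

Until the last line of the proof, we condition on the first $2n$ data points.

**Step 2: a subspace for the fine levels.** For $g\le j<h$, each cell of $\mathcal P_j$ has at most 16 children. Separate them by a binary tree of depth at most 4. Each resulting *split* $S=(A,A')$ divides a set of labels into two nonempty parts. Put

$$
\phi_S=\frac{|A'|\mathbf 1_A-|A|\mathbf 1_{A'}}{|A|+|A'|},\qquad m_S=\sum_y\phi_S(y)^2=\frac{|A||A'|}{|A|+|A'|}.
$$

Each $\phi_S$ sums to zero and is bounded by 1 in absolute value. For two distinct splits, either the supports are disjoint or one function is constant on the support of the other. The functions are therefore orthogonal.

For a split inside the coarse cell $a$, let $H_S=(m_S/|a|)\widehat\Sigma_a$. Let $\Pi_S$ be the orthogonal projection onto the eigenspaces of $H_S$ with eigenvalue at least $\tau$. Define

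$$
\mathcal Z=\Big\{Z:\ z_y=\sum_S\phi_S(y)\xi_S\ \text{ with }\ \xi_S\in\operatorname{range}\Pi_S\Big\},\qquad
\mathcal K=\{Z\in\mathcal Z:\|Z\|_{\max}\le\beta\}.
$$

By orthogonality, $\widehat Q(Z)=\sum_S\xi_S^\top H_S\xi_S$. So $\widehat Q^{1/2}$ is a Euclidean norm on $\mathcal Z$. We claim that

$$
\|Z\|_{\max}^2\le\widehat Q(Z)/\tau\qquad\text{for all }Z\in\mathcal Z. \tag{11}
$$

The absence of any depth factor in (11) is what saves the logarithm.

To prove it, fix a label $y$ in a coarse cell $a$. The splits whose supports contain $y$ form a chain $S_1,S_2,\dots$. Here $S_i$ divides $A_{i-1}$, the part containing $y$ is $A_i$, and $A_0=a$. Direct calculation gives

$$
\frac{\phi_{S_i}(y)^2}{m_{S_i}}=\frac1{|A_i|}-\frac1{|A_{i-1}|}.
$$

Let $u$ be a unit eigenvector of $\widehat\Sigma_a$ with eigenvalue $\mu$. Then $u^\top\xi_{S_i}=0$ unless $i$ belongs to $I=\{i:m_{S_i}\mu\ge\tau|a|\}$. If $I$ is nonempty with largest element $l$, telescoping gives

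$$
\sum_{i\in I}\frac{\phi_{S_i}(y)^2}{m_{S_i}}\le\frac1{|A_l|}\le\frac1{m_{S_l}}\le\frac\mu{\tau|a|}.
$$

Cauchy–Schwarz now yields

$$
(u^\top z_y)^2\le\frac1\tau\sum_i\frac{m_{S_i}\mu}{|a|}(u^\top\xi_{S_i})^2,
$$

which also holds when $I$ is empty. Summing over an orthonormal eigenbasis proves (11).

**Step 3: approximating the optimum.** For $S=(A,A')$, let $\theta_S$ be the mean of $w_y^*$ over $A$ minus its mean over $A'$. For $y\in A\cup A'$, the vector $\phi_S(y)\theta_S$ is the mean over the part containing $y$ minus the mean over $A\cup A'$. Thus

$$
w_y^{(h)}=w_y^{(g)}+\sum_S\phi_S(y)\theta_S.
$$

There are at most $|\mathcal P_{j+1}|$ splits between levels $j$ and $j+1$. At most four of them involve any one label, and each has $\|\theta_S\|\le32b2^{-j}$. With (8), this gives

$$
\max_y\sum_S|\phi_S(y)|\,\|\theta_S\|\le\beta,\qquad\sum_S\|\theta_S\|^2\lesssim R^2\Lambda. \tag{12}
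$$

Let $Z^*=W^*-W^{(g)}$, and define $Z^\circ$ by $z^\circ_y=\sum_S\phi_S(y)\Pi_S\theta_S$. Then $\|Z^*\|_{\max}\le\beta$ by (4), and $Z^\circ\in\mathcal K$ by (12). We have

$$
Z^*-Z^\circ=(W^*-W^{(h)})+Z',\qquad z'_y=\sum_S\phi_S(y)(\theta_S-\Pi_S\theta_S).
$$

Since $Q(\cdot)\le\|\cdot\|_{\max}^2$, (4) and (8) give $Q(W^*-W^{(h)})\lesssim\varepsilon$. Also $\|Z'\|_{\max}\le\beta$, and

$$
\widehat Q(Z')\le\tau\sum_S\|\theta_S\|^2\lesssim\tau R^2\Lambda=\varepsilon .
$$

Applying (9) to $Z'$, we conclude that

$$
Q(Z^*-Z^\circ)\lesssim\kappa. \tag{13}
$$

**Step 4: comparing $Q$ with the error.** From here on, $V$ parameterizes the weighted tree of depth $g$. Consider $W=W(V)+Z$ with $V$ arbitrary and $Z\in\mathcal K$.

Fix $x$ and a coarse cell $a$. Conditional on $y\in a$, the distributions $p^*$ and $p_W$ have logits $(z_y^*)^\top x$ and $z_y^\top x$, all in $[-\frac12,\frac12]$. Let $p_t$, for $0\le t\le1$, interpolate linearly between these logits. Then

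$$
\frac1{e|a|}\le p_t(y)\le\frac e{|a|}\qquad(y\in a).
$$

The difference $f(y)=(z_y-z_y^*)^\top x$ sums to zero over $a$. Taylor's formula for the log partition function gives

$$
\mathrm{KL}(p_0\|p_1)=\int_0^1(1-t)\operatorname{Var}_{p_t}(f)\,dt\ge\frac1{2e|a|}\sum_{y\in a}f(y)^2 .
$$

By Lemma 1 and the chain rule for KL divergence, $\mathcal E(W)\ge Q(Z-Z^*)/(2e)$. Together with (9) and (13), this yields

$$
\widehat Q(Z-Z^\circ)\le4Q(Z-Z^*)+4Q(Z^*-Z^\circ)+4\beta^2\zeta\le22\,\mathcal E(W)+C\kappa. \tag{14}
$$

Now let $W^\circ=W^{(g)}+Z^\circ$, so that $W^\circ-W^*=Z^\circ-Z^*$. For this matrix, the function $f$ in (3) satisfies $|f|\le1$. Use $\log u\le u-1$, then $e^f-1-f\le f^2$, then the upper bound on $p_0(y)$. This gives

$$
\mathcal E(W^\circ)\le\mathbb E_xE_{p^*}f^2\le e\,Q(Z^\circ-Z^*)\lesssim\kappa. \tag{15}
$$

**Step 5: the final SGD run.** Start at $V_1=0$ and $Z_1=0$, and write $W_t=W(V_t)+Z_t$. On the last $n$ data points, update

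$$
V_{t+1}=V_t-b\,n^{-3/2}\,t\,G_t^V,\qquad Z_{t+1}=\operatorname{Proj}_{\mathcal K}\Big(Z_t-\frac{44}t\,G_t^Z\Big).
$$

Here $G_t^V$ is the usual gradient of the $t$th loss with respect to $V$. The gradient $G_t^Z$ and the projection are taken in the inner product that $\widehat Q$ defines on $\mathcal Z$. Return $\widehat W=\sum_{t\le n}tW_t\big/\sum_{t\le n}t$.

Let $V^\circ$ represent $W^{(g)}$ as in the proof of Lemma 3. Multiply (1) by $t$, sum, and apply (5) and (6) at depth $g$:

$$
\sum_tt\langle G_t^V,V_t-V^\circ\rangle\le C\,b\Gamma_gn^{3/2}.
$$

The loss is 2-Lipschitz in $\|\cdot\|_{\max}$, so (11) implies $\widehat Q(G_t^Z)\le4/\tau$. Apply (1) again and sum by parts, using $t^2-(t-1)^2\le2t$:

$$
\sum_tt\langle G_t^Z,Z_t-Z^\circ\rangle_{\widehat Q}\le\sum_t\frac t{44}\widehat Q(Z_t-Z^\circ)+\frac{88n}\tau .
$$

The loss is jointly convex in $(V,Z)$. Adding the two inequalities, taking expectations and using (14) gives

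$$
\sum_tt\big(\mathbb E\,\mathcal E(W_t)-\mathcal E(W^\circ)\big)\le C\,b\Gamma_gn^{3/2}+\frac{88n}\tau+\sum_tt\Big(\tfrac12\mathbb E\,\mathcal E(W_t)+C\kappa\Big).
$$

Move the error terms to the left, apply (15), and divide by $\sum_tt\ge n^2/2$. By convexity,

$$
\mathbb E\,\mathcal E(\widehat W)\lesssim\frac{b\Gamma_g}{\sqrt n}+\frac1{n\tau}+\kappa .
$$

Since $1/(n\tau)=\varepsilon$, averaging over the first $2n$ data points with (10) proves Lemma 4. ∎

### A.4 Lower Bounds

We begin with a form of Assouad's lemma suited to the softmax.

**Lemma 7.** *Let $D_0$ be a finitely supported distribution with positive conditional probabilities $p_0(y\mid x)$. Let $E_i=\{x_i\}\times A_i$ be finitely many disjoint sets with $p_0(A_i\mid x_i)\le1/2$; the points $x_i$ may repeat. Let $f_i$ take values in $[0,1]$, vanish outside $E_i$, and satisfy $\gamma_i:=\mathbb E_{D_0}f_i^2\le1/n$.*

*For each sign vector $\sigma$, let $D_\sigma$ have the feature marginal of $D_0$ and conditional law*

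$$
p_\sigma(y\mid x)\propto p_0(y\mid x)\exp\Big(\sum_i\sigma_if_i(x,y)\Big).
$$

*Then every estimator $\hat p$ based on $n$ data points satisfies*

$$
\max_\sigma\ \mathbb E\,\mathbb E_x\mathrm{KL}\big(p_\sigma(\cdot\mid x)\,\|\,\hat p(\cdot\mid x)\big)\gtrsim\sum_i\gamma_i.
$$

**Proof.** Write $H_i^2(P,P')=\sum_{z\in E_i}(\sqrt{P(z)}-\sqrt{P'(z)})^2$. Take $\sigma,\sigma'$ that differ only at $i$, with $\sigma_i=-1$. Their conditional laws differ only at $x_i$; call them $p$ and $p'$ there. Since the sets $E_i$ are disjoint, $e^{-2}\le p/p_0\le e^2$. Moreover,

$$
u:=\log(p'/p)=2f_i-v,\qquad v=\log E_pe^{2f_i}\in[0,2],\qquad|u|\le2.
$$

First, $\mathrm{KL}(p\|p')\le E_p(e^{2f_i}-1-2f_i)\lesssim E_pf_i^2$. Hence $\mathrm{KL}(D_\sigma^n\|D_{\sigma'}^n)\lesssim n\gamma_i\le1$. By (2), the measure $\min\{D_\sigma^n,D_{\sigma'}^n\}$ has total mass $\gtrsim1$.

Second, since $p$ and $p'$ both sum to one,

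$$
p(A_i^c)(1-e^{-v})=\sum_{y\in A_i}p(y)(e^{u(y)}-1).
$$

As $p(A_i^c)\ge e^{-2}/2$, this gives $v\lesssim\|u\mathbf 1_{A_i}\|_{L^2(p)}$. Because $2f_i=(u+v)\mathbf 1_{A_i}$, we get $\|f_i\|_{L^2(p)}\lesssim\|u\mathbf 1_{A_i}\|_{L^2(p)}$. Also $(\sqrt{p'}-\sqrt p)^2\gtrsim pu^2$. It follows that $H_i^2(D_\sigma,D_{\sigma'})\gtrsim\gamma_i$.

Let $\widehat D$ combine the feature marginal with $\hat p$. By the triangle inequality, on every sample,

$$
H_i^2(D_\sigma,\widehat D)+H_i^2(D_{\sigma'},\widehat D)\gtrsim\gamma_i .
$$

Integrate against $\min\{D_\sigma^n,D_{\sigma'}^n\}$ and average over the pairs. The average over $\sigma$ of $\mathbb EH_i^2(D_\sigma,\widehat D)$ is then $\gtrsim\gamma_i$. Summing over the disjoint sets $E_i$ and applying (2) completes the proof. ∎

**The hard metric.** Assume $\lambda\ge2$, so that $s\ge2$. Let $\mathcal Y=\{0,\dots,k-1\}$. For $y\ne y'$, let $\nu=\nu(y,y')$ be the largest integer such that $q^\nu$ divides $y-y'$, and set

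$$
d(y,y')=\lambda b\,2^{-\nu}/\sqrt2 .
$$

This is an ultrametric. Its balls are residue classes modulo powers of $q$, and halving the radius divides a ball into at most $q$ classes. So its doubling dimension is at most $c$.

Call a nonempty residue class modulo $q^{s+j}$ a *level-$j$ class*. There are $M_j$ of these, and their sizes differ by at most a factor of 2. Each contains a fraction at most $2/M_j$ of the labels. That fraction is also at most $1/2$, because either $M_j\ge4$ or the classes are singletons.

**Lemma 8.** *For finitely many levels $j\ge0$, assign to each level-$j$ class $a$ a vector $u_{j,a}$ with $\|u_{j,a}\|\le r_j$. Let $w_y$ be the sum of the vectors assigned to the classes containing $y$. Suppose $\|x\|\le1$ and $y\sim p_W(\cdot\mid x)$. After zero coordinates are appended to $x$, this distribution satisfies Assumptions 1–3 for the metric $d$.*

**Proof.** We have $\|w_y\|\le\sum_jr_j\le b/4$ and

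$$
\|w_y-w_{y'}\|\le2\sum_{j:\,s+j>\nu}r_j\le R2^{-\nu}/4 .
$$

Using orthonormal vectors in the new coordinates, let $o_y=b\sum_{i=1}^k2^{-i}\mathbf e_{i,\,y\bmod q^i}$. Then

$$
\|o_y\|^2\le b^2/3,\qquad\tfrac12b^24^{-\nu}\le\|o_y-o_{y'}\|^2\le\tfrac23b^24^{-\nu}.
$$

The rows $w_y^*=(w_y,o_y)$ give the true conditional law, so they minimize $L_D$. They have norm at most $b$, and

$$
\frac{d(y,y')^2}{\lambda^2}=\frac{b^24^{-\nu}}2\le\|w_y^*-w_{y'}^*\|^2\le\Big(\frac{2b^2}3+\frac{R^2}{16}\Big)4^{-\nu}\le\frac{R^24^{-\nu}}2=\lambda^2d(y,y')^2. \qquad∎
$$

These distributions are well specified. The KL risk in Lemma 7 is therefore the generalization error of $\hat p$, whether or not $\hat p$ is linear.

**Proof of Lemma 5.** Define $t>0$ and integers $m_j$ by

$$
t^2=\min_{j\in J}\min\Big\{1,\ r_j^2,\ \tfrac12r_j\sqrt{|J|M_j/n}\Big\},\qquad m_j=\lfloor r_j^2/t^2\rfloor\ge\frac{r_j^2}{2t^2}.
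$$

Take orthonormal features $x_{j,i}$ for $j\in J$ and $1\le i\le m_j$, and give $x_{j,i}$ probability $1/(|J|m_j)$. For $j\in J$ and each level-$j$ class $a$, put

$$
u_{j,a}=t\sum_{i=1}^{m_j}\sigma_{j,a,i}\,x_{j,i}.
$$

Its norm is at most $r_j$, so Lemma 8 applies.

This family has the form of Lemma 7, with $p_0$ uniform and $f_{j,a,i}$ equal to $t$ on $\{x_{j,i}\}\times a$. We have

$$
\gamma_{j,a,i}=\frac{t^2|a|}{k|J|m_j}\le\frac{4t^4}{|J|M_jr_j^2}\le\frac1n,\qquad\sum_{j,a,i}\gamma_{j,a,i}=t^2 .
$$

Hence $\mathcal M\gtrsim t^2$. ∎

**Proof of Lemma 6.** In this construction, part of the feature concentrates the label on a few deep classes. All $h+1$ ancestors of such a class can then push its logit in the same direction.

The *address* of a label is the string of its base-4 digits in positions $s,\dots,s+h-1$, where position 0 is the least significant. For $j\le h$, a level-$j$ class is a pair $(a,\omega')$, where $a$ is one of the $M=4^s\ge16$ level-0 classes and $\omega'$ is an address prefix of length $j$. All these classes are nonempty because $4^{s+h}\le k$. Put

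$$
t^2=\min\Big\{1,\frac{2^sb(h+1)}{64\sqrt n}\Big\},\qquad m=\Big\lfloor\frac{b^2(h+1)^2}{512\cdot4^ht^2}\Big\rfloor .
$$

Since $b\ge32\cdot4^h$, we have $m\ge1$, and so $4^hm\ge b^2(h+1)^2/(1024t^2)$.

Take orthonormal vectors $\mathbf e_\omega$ and $\mathbf e_{\omega,i}$, for all addresses $\omega$ and $1\le i\le m$. Let the feature be uniform on the $4^hm$ points $x_{\omega,i}=(\mathbf e_\omega+\mathbf e_{\omega,i})/\sqrt2$. For $j\le h$, assign to the level-$j$ class $(a,\omega')$ the vector

$$
\frac{\sqrt2\,t}{h+1}\sum_{\omega\text{ extending }\omega'}\ \sum_{i=1}^m\sigma_{a,\omega,i}\,\mathbf e_{\omega,i}.
$$

Its norm is $\sqrt2\,t\sqrt{4^{h-j}m}/(h+1)\le r_j/2$. At level $h$, also add $\sqrt2\,h(\log4)\,\mathbf e_{\omega'}$, whose norm is at most $2\cdot2^h\le r_h/2$. Lemma 8 thus applies.

Suppose the address of $y\in a$ and the address $\omega$ have a longest common prefix of length $l$. The logit of $y$ at $x_{\omega,i}$ is then

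$$
h(\log4)\,\mathbf 1[l=h]+\sigma_{a,\omega,i}\,t\,\frac{l+1}{h+1}.
$$

This has the form of Lemma 7. The law $p_0(\cdot\mid x_{\omega,i})$ gives weight $4^h$ to labels with address $\omega$ and weight 1 to all others. The function $f_{a,\omega,i}$ equals $t(l+1)/(h+1)$ on $\{x_{\omega,i}\}\times a$.

The level-$h$ classes have sizes in $[N,2N]$ for some $N$. So $(a,\omega)$ has total weight at least $4^hN$, and $a$ has total weight at most $4^{h+1}N$. It follows that

$$
\frac1{4M}\le p_0\big((a,\omega)\mid x_{\omega,i}\big)\le p_0(a\mid x_{\omega,i})\le\frac4M\le\frac12 .
$$

Since $f_{a,\omega,i}\le t$, with equality on $(a,\omega)$,

$$
\frac{t^2}{4M\cdot4^hm}\le\gamma_{a,\omega,i}\le\frac{4t^2}{M\cdot4^hm}\le\frac{4096\,t^4}{Mb^2(h+1)^2}\le\frac1n .
$$

There are $M\cdot4^hm$ indices, so Lemma 7 gives $\mathcal M\gtrsim t^2$. Finally, $2^sb\ge R/2$. ∎

### A.5 Proof of Theorem 1

**Upper bound.** Corollary 1 covers $c\ne2$. For $c=2$ it supplies the terms $b^2$ and $b\sqrt{k/n}$, and it supplies $\psi$ when $b\ge K$. If $b<K$ and $n\ge3$, apply Lemma 4 with $\lfloor n/3\rfloor$ in place of $n$, which costs an absolute factor. If $n\le2$, the 2-Lipschitz property of the loss gives $\mathcal E(0)\le2b\lesssim\psi$.

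**Lower bound for $c<2$.** For every $c\le2$ we have $q^s\ge\lambda^{2c}/4$. Lemma 5 with $J=\{0\}$ then gives

$$
\mathcal M\gtrsim\min\{1,\ b^2,\ b\sqrt{k/n},\ \lambda^cb/\sqrt n\}. \tag{16}
$$

For $c<2$, this is the claim.

**Lower bound for $c>2$.** Given $0<z\le b$, let $j$ be the least nonnegative integer with $2^{s+j}\ge R/z$. Since $R/z\ge2^s$, we have $2^{s+j}<2R/z$. Thus $r_j\ge z/32$ and $M_j\ge\min\{k,(R/z)^c\}$. Lemma 5 with $J=\{j\}$ gives

$$
\mathcal M\gtrsim\min\Big\{1,\ z^2,\ z\sqrt{k/n},\ z\sqrt{(R/z)^c/n}\Big\}.
$$

Recall that $z_n=(R^c/n)^{1/(c+2)}$. Put $z'=\max\{Rk^{-1/c},z_n\}$ and choose $z=\min\{b,z'\}$. Then

$$
z^2\ge\min\{b^2,z_n^2\}\ge\Psi,\qquad z\sqrt{k/n}\ge\min\{b,Rk^{-1/c}\}\sqrt{k/n}\ge\Psi .
$$

The last entry of the minimum decreases in $z$, so it is at least its value at $z'$. That value is $\min\{Rk^{1/2-1/c}/\sqrt n,\ z_n^2\}=\psi$.

**Lower bound for $c=2$.** It suffices to prove the bound with $\psi$ replaced by each of its two summands in turn.

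For the first summand, (16) suffices if $K<1$. Otherwise let $h=\lfloor\frac14\log_4K\rfloor$ and $J=\{0,\dots,h\}$, so that $|J|\asymp\operatorname{Log}K$. For $j\in J$ we have $4^{s+j}\le\lambda^4K\le k$, and hence $r_j\sqrt{M_j}=2^sb/8\ge R/16$. Also,

$$
r_j^2\gtrsim b^2K^{-1/4}\gtrsim b^2\sqrt{\frac{\operatorname{Log}K}K}\ge R\sqrt{\frac{\operatorname{Log}K}n},
$$

where the last step uses $K\le b^2n/\lambda^4$. Lemma 5 gives $\mathcal M\gtrsim\min\{1,R\sqrt{(\operatorname{Log}K)/n}\}$.

For the second summand, (16) suffices if $\min\{b/32,K\}<1$, because the logarithm is then bounded. Otherwise let $h=\lfloor\log_4\min\{b/32,K\}\rfloor$. This $h$ meets both conditions of Lemma 6, and $h+1\gtrsim\operatorname{Log}\min\{b,K\}$. Lemma 6 completes the proof. ∎
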